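# How Much Optimism Does Momentum Need? Sharp Regret Bounds for Optimistic AMSGrad

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Optimistic AMSGrad adds to AMSGrad a step along a guess of the next momentum vector, scaled by a multiplier $\kappa$. With constant momentum $\beta_1>0$, its existing regret bounds can grow linearly or faster even when every guess is exact. We prove bounds consisting only of a diameter term and the prediction errors, and we find the exact threshold on $\kappa$ for such bounds to exist. Without constraints the threshold is $\frac{1+\beta_1}{2(1-\beta_1)}$, and above it we obtain the optimal coefficient of the errors. With projections the threshold has three regimes and equals $\frac{1}{2(1-\beta_1)^2}$ for $\beta_1\ge 1/2$. A lazy variant lowers it to $\frac1{1-\beta_1}$ on every compact convex set, where it attains the coordinate-wise optimistic bound with the best possible constant.

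## 1 INTRODUCTION

ADAM (Kingma & Ba (2015)) and AMSGRAD (Reddi et al. (2018)) are standard tools for training deep nets. Both use momentum and a separate learning rate for each coordinate. Optimistic online learning (Chiang et al. (2012); Rakhlin & Sridharan (2013)) offers a third ingredient: given a guess $m_t$ of the gradient $g_t$, the learner should pay only for the error $g_t-m_t$.

The paper *Optimistic Acceleration for Optimization*, cited below as OAO, combines the three ingredients. Its Theorem 1 bounds the regret when the optimistic step is multiplied by $\kappa=4/(1-\beta_1)$, while its experiments use $\kappa=1$. The authors suspect that the multiplier comes from their proof, and they leave the discrepancy open. Moreover, for $\beta_1>0$ their bound is never sublinear. The later bound of Wang et al. (2021) can also be linear with exact guesses.

We resolve both issues. Informally, a bound is *error-only* if it consists of the usual diameter term and the squared prediction errors. For each update below, such a bound holds when $\kappa$ is above the threshold. Below the threshold, the regret can be linear even with exact guesses (under a constant learning rate, for the first two rows).

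| Update | Threshold on $\kappa$ | At $\beta_1=0.9$ |
|---|---|---|
| Unconstrained (Theorems 1 and 2) | $\frac{1+\beta_1}{2(1-\beta_1)}$ | 9.5 |
| Projected (Theorem 3) | $\frac1{2(1-\beta_1)^2}$ for $\beta_1\ge\frac12$; see (8) otherwise | 50 |
| Lazy (Theorem 4) | $\frac1{1-\beta_1}$ | 10 |

So the algorithm analyzed in OAO has an error-only bound, and its constants turn out to be uniform in $\beta_1$. The factor 4 is unnecessary, but the order $1/(1-\beta_1)$ is necessary. Once projections are added, even $4/(1-\beta_1)$ is too small for $\beta_1>7/8$.

## 2 PRELIMINARIES

### 2.1 BRIEF REVIEW OF OPTIMISTIC ONLINE LEARNING

Let $\mathcal K\subseteq\mathbb R^d$ be nonempty, closed and convex. In round $t$ the learner receives an arbitrary guess $m_t$, plays $w_t\in\mathcal K$, and observes a subgradient $g_t$ of a convex loss $\ell_t$ at $w_t$. For $u\in\mathcal K$,

$$\mathrm{Regret}_T(u):=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big)\le\sum_{t=1}^T\langle g_t,w_t-u\rangle .$$

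Our upper bounds control the right side. Our lower bounds use linear losses fixed in advance. We write $e_t=g_t-m_t$, $\langle y,z\rangle_H=\langle y,Hz\rangle$ and $\|y\|_H^2=\langle y,y\rangle_H$.

### 2.2 AMSGRAD

Fix $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$. Starting from $\theta_0=v_0=0$ and $\hat v_0=\epsilon^2\mathbf 1$, AMSGRAD maintains, coordinate-wise,

$$\theta_t=\beta_1\theta_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t).$$

For positive non-increasing learning rates $\eta_t$, put

$$A_0=0,\qquad A_t=\mathrm{diag}(\hat v_t)^{1/2}/\eta_t,\qquad B_t=\mathrm{diag}(\hat v_{t-1})^{1/2}/\eta_t .$$

Our upper bounds use only that these matrices are diagonal, with $B_t\succ0$ and $A_{t-1}\preceq B_t\preceq A_t$.

## 3 OPTIMISTIC-AMSGRAD WITH A GENERAL MULTIPLIER

**Algorithm 1** (multiplier $\kappa\ge0$, initial point $x_0\in\mathcal K$). For $t=1,2,\dots$:

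1. Set $h_t=\beta_1\theta_{t-1}+(1-\beta_1)m_t$.
2. Play $w_t=\arg\min_{w\in\mathcal K}\ \kappa\langle h_t,w\rangle+\frac12\|w-x_{t-1}\|_{B_t}^2$.
3. Observe $g_t$ and update $\theta_t,v_t,\hat v_t$.
4. Set $x_t=\arg\min_{x\in\mathcal K}\ \langle\theta_t,x\rangle+\frac12\|x-x_{t-1}\|_{A_t}^2$.

For $\mathcal K=\mathbb R^d$ and $\kappa=4/(1-\beta_1)$ this is the algorithm analyzed in OAO, where $x_t$ is called $w_{t+1/2}$. We follow the definition of $h_t$ in their proof. Their pseudocode has $\theta_{t-2}$ in place of $\theta_{t-1}$, which is Algorithm 1 run with the guess $m_t+\frac{\beta_1}{1-\beta_1}(\theta_{t-2}-\theta_{t-1})$.

Throughout, let

$$N=\frac1{1-\beta_1},\qquad b=N-1,\qquad \lambda=\frac\kappa N .$$

Then

$$g_t=N\theta_t-b\theta_{t-1},\qquad \theta_t-h_t=e_t/N. \tag{1}$$

For two sequences, define $\langle\!\langle y,z\rangle\!\rangle=\sum_{t=1}^T\langle y_t,B_t^{-1}z_t\rangle$. The total prediction error is

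$$\mathcal E_T=\langle\!\langle e,e\rangle\!\rangle=\sum_{t=1}^T\eta_t\sum_{i=1}^d\frac{(g_t[i]-m_t[i])^2}{\sqrt{\hat v_{t-1}[i]}} .$$

When $\mathcal K=\mathbb R^d$ we set $D_\infty=\max_{0\le t<T}\|x_t-u\|_\infty$, as OAO does. When $\mathcal K$ is compact, $D_\infty$ is its $\ell_\infty$ diameter. An **error-only bound** for Algorithm 1 is a guarantee

$$\mathrm{Regret}_T(u)\le c_0D_\infty^2\operatorname{tr}A_T+c_1\mathcal E_T \tag{2}$$

on all instances, with finite $c_0,c_1$ that depend only on $\beta_1$ and $\kappa$.

### 3.1 THEORETICAL ANALYSIS WITHOUT CONSTRAINTS

Let $\mathcal K=\mathbb R^d$. Since $w_t=x_{t-1}-\kappa B_t^{-1}h_t$, identity (1) gives the decomposition

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle=\sum_{t=1}^T\langle g_t,x_{t-1}-u\rangle-\kappa\langle\!\langle g,\theta\rangle\!\rangle+\lambda\langle\!\langle g,e\rangle\!\rangle. \tag{3}$$

The first sum on the right is the linearized regret of AMSGRAD. We express its cost of momentum through $\langle\!\langle g,\theta\rangle\!\rangle$, the same quantity that the optimistic step subtracts.

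**Lemma 1.** $\ \sum_{t=1}^T\langle g_t,x_{t-1}-u\rangle\le\frac12D_\infty^2\operatorname{tr}A_T+N\langle\!\langle g,\theta\rangle\!\rangle-\frac12\langle\!\langle g,g\rangle\!\rangle$.

This quantity is comparable to $\langle\!\langle g,g\rangle\!\rangle$, even though the preconditioner changes.

**Lemma 2.** $\ \frac1{2N-1}\langle\!\langle g,g\rangle\!\rangle\le\langle\!\langle g,\theta\rangle\!\rangle\le\langle\!\langle g,g\rangle\!\rangle$.

Both lemmas are proved in Appendix A. Define

$$\kappa_{\rm U}=N-\frac12=\frac{1+\beta_1}{2(1-\beta_1)},\qquad \mu=\frac12+\min\Big\{\kappa-N,\ \frac{\kappa-N}{2N-1}\Big\}.$$

Note that $\mu$ has the sign of $\kappa-\kappa_{\rm U}$.

**Theorem 1.** *Let $\mathcal K=\mathbb R^d$. For all $\beta_1,\beta_2\in[0,1)$ and $\kappa\ge0$,*

$$\mathrm{Regret}_T(u)\le\tfrac12D_\infty^2\operatorname{tr}A_T+\lambda\langle\!\langle g,e\rangle\!\rangle-\mu\langle\!\langle g,g\rangle\!\rangle. \tag{4}$$

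*If $\kappa>\kappa_{\rm U}$, then*

$$\mathrm{Regret}_T(u)\le\frac{D_\infty^2}{2\eta_T}\sum_{i=1}^d\hat v_T[i]^{1/2}+\frac{\lambda^2}{4\mu}\,\mathcal E_T. \tag{5}$$

*Proof.* Insert Lemma 1 into (3) and bound $(N-\kappa)\langle\!\langle g,\theta\rangle\!\rangle$ by Lemma 2. This gives (4). Completing the square gives (5). ∎

The coefficient in (5) is $1/2$ at $\kappa=N$. At OAO's choice $\kappa=4N$ it is $\frac{16N-8}{8N-1}<2$, so

$$\mathrm{Regret}_T(u)\le\tfrac12D_\infty^2\operatorname{tr}A_T+2\mathcal E_T. \tag{6}$$

For the same algorithm, Theorem 1 of OAO assumes $\beta_1<\sqrt{\beta_2}$ and states the bound

$$\frac N2D_\infty^2\operatorname{tr}A_T+\frac b2D_\infty^2\sum_{t=1}^T\operatorname{tr}A_t+\frac2N\sum_{t=1}^T\|e_t\|_{A_t^{-1}}^2+4N\langle\!\langle g-h,g-h\rangle\!\rangle. \tag{7}$$

Here we read their $\hat v_T[i]^2$ as $\hat v_T[i]^{1/2}$, as their telescoping argument requires.

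For $\beta_1>0$, the second term of (7) is at least linear in $T$, and at least of order $T^{3/2}$ when $\eta_t=\eta/\sqrt t$. The fourth term does not vanish for exact guesses. Bound (6) removes both terms, the leading factor $N$, and the condition on $\beta_2$. Its coefficient on the errors can exceed $2/N$, but the next theorem shows that the coefficient in (5) cannot be improved. The proof is in Appendix B.

**Theorem 2.** *Let $\mathcal K=\mathbb R^d$. An error-only bound holds if and only if $\kappa>\kappa_{\rm U}$. In that case the least possible $c_1$ is $\lambda^2/(4\mu)$, however large $c_0$ is.*

*If $\kappa<\kappa_{\rm U}$, then for every $\beta_2$, $\epsilon$ and constant learning rate there is a one-dimensional instance with bounded gradients, bounded iterates, exact guesses and regret $\Omega(T)$.*

These theorems also cover the practical choice $\kappa=1$. By (4), it has regret $O(\sqrt T)$ for every $\beta_1$ when $\eta_t=\eta/\sqrt t$ and the gradients, guesses and $D_\infty$ are bounded. It has an error-only bound exactly when $\beta_1<1/3$.

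### 3.2 THEORETICAL ANALYSIS WITH PROJECTIONS

The quantity $D_\infty$ above depends on the trajectory. The usual remedy is to project onto a compact set. For $\beta_1>1/3$ this raises the threshold. Define

$$\kappa_{\rm P}=\begin{cases}N-\frac12,&0\le\beta_1\le\frac13,\\[2pt] 2N-2,&\frac13\le\beta_1\le\frac12,\\[2pt] N^2/2,&\frac12\le\beta_1<1.\end{cases} \tag{8}$$

**Theorem 3.** *(a) If $\kappa>\kappa_{\rm P}$, then Algorithm 1 has an error-only bound valid on all compact convex sets in all dimensions. For $\kappa>N^2/2$ one may take*

$$c_0=\frac12,\qquad c_1=\frac{\kappa}{4(2\kappa-N^2)}+\frac{\kappa(2N-1)}{4N^2}.$$

*(b) If $\kappa<\kappa_{\rm P}$, then for every $\beta_2$, $\epsilon$ and constant learning rate there is an instance on a polytope of dimension at most five with bounded gradients, exact guesses and regret $\Omega(T)$.*

*(c) For $\beta_1\ge1/2$, the best $c_1$ over all $\kappa$ and $c_0$ lies between $N/8$ and $N/2$.*

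The proof is in Appendix C. In the construction for (b), the iterates travel around a cycle. A face of the polytope shortens each optimistic step, so that it no longer compensates for the lag of the momentum.

### 3.3 LAZY-OPTIMISTIC-AMSGRAD

By Theorem 3(c), no choice of $\kappa$ removes the cost of momentum from the projected update. We remove it by accumulating the momentum before enforcing the constraint, as in dual averaging (Nesterov (2009)). We also adapt to the errors instead of the gradients, as Mohri & Yang (2016) do.

Let $\mathcal K$ be compact. After a translation, assume $\mathcal K\subseteq\prod_i[-R_i,R_i]$ with $R_i>0$, and write $D_i=2R_i$. Set

$$S_t[i]=\Big(\sum_{s\le t}e_s[i]^2\Big)^{1/2},\qquad \psi_t(w)=\sqrt{\lambda(\lambda+1)}\,\sum_{i=1}^dS_t[i]\sqrt{\lambda R_i^2+w[i]^2}.$$

**Algorithm 2.** With $\theta_t$ and $h_t$ as before, let $y_t=\sum_{s<t}\theta_s+\kappa h_t$ and play

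$$w_t\in\arg\min_{w\in\mathcal K}\ \langle y_t,w\rangle+\psi_{t-1}(w).$$

The algorithm needs no learning rate and no bound on the gradients. The growth of its regularizer absorbs each new error.

**Lemma 3.** *For $\lambda>0$ and $w,z\in\mathcal K$,*
$$\psi_t(z)\ge\psi_{t-1}(w)+\langle\nabla\psi_{t-1}(w),z-w\rangle+\lambda\langle e_t,w-z\rangle .$$

**Theorem 4.** *(a) If $\kappa\ge N$, then for every $\beta_1\in[0,1)$, every $T$ and every $u\in\mathcal K$, Algorithm 2 satisfies*

$$\mathrm{Regret}_T(u)\le c(\lambda)\sum_{i=1}^dD_i\sqrt{\sum_{t=1}^T(g_t[i]-m_t[i])^2}, \tag{9}$$

*where $c(\lambda)=\frac12\big[(\lambda+1)\sqrt\lambda-(\lambda-1)\sqrt{\lambda+1}\big]\le\sqrt\lambda$.*

*(b) On a box, no algorithm satisfies (9) with a constant smaller than $c(1)=1$.*

*(c) If $\kappa<N$, then Algorithm 2 can have regret $\Omega(T)$ on $[-1,1]$ with bounded gradients and exact guesses.*

Lemma 3 and Theorem 4 are proved in Appendix D. At $\lambda=1$ the momentum cancels exactly, since $y_t=\sum_{s<t}g_s+m_t$. For $\lambda>1$ it remains in the update, yet the constant in (9) does not depend on $\beta_1$. For example, $c(2)<1.26$ and $c(4)<1.65$.

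### 3.4 COMPARISON WITH EARLIER WORK

**Optimism with momentum.** Theorem 1 of Wang et al. (2021) treats multiplier one. Its bound contains a term proportional to $D_\infty^2\beta_1^2\sum_t\|g_t-\theta_{t-1}\|$, in an adaptive dual norm. This term can be linear in $T$ whatever the guesses are, and their sublinear corollary takes $\beta_1=0$. We know of no earlier error-only bound for this algorithm with $\beta_1>0$, and of no earlier threshold for its regret.

**Momentum without optimism.** Alacaoglu et al. (2020) proved $O(\sqrt T)$ regret for AMSGRAD with constant $\beta_1$. We borrow their idea of summing (1) by parts. Their bound depends on the gradients themselves, has a factor $N$ on the diameter term, and assumes $\beta_1^2<\beta_2$.

**Optimism without momentum.** Mohri & Yang (2016) give a bound of the form (9) with constant $2$. The sharper analysis of Joulani et al. (2017) yields $\sqrt2$ after tuning. Theorem 4 improves both constants.

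Without guesses, Grand-Clément et al. (2026) prove the Euclidean bound $2R(\sum_t\|g_t\|_2^2)^{1/2}$ on sets of radius $R$ and show that its constant is optimal. The martingale counterpart is due to Osękowski (2005), whose special function suggested our regularizer. On a box with $\lambda=1$, our problem splits into one-dimensional problems close to predictive regret matching (Farina et al. (2021)), and we claim no novelty for that case. Theorem 4 adds the coordinate-wise bound on arbitrary convex sets, with momentum.

**Techniques.** Our frequency test follows the control-theoretic view of first-order methods (Lessard et al. (2016)). Goujaud et al. (2023) used cycles on roots of unity as counterexamples for the heavy-ball method. Optimism thresholds for a different question, last-iterate convergence of multiplicative weights in games, appear in arXiv:2612.48891.

## 4 EXTENSIONS AND FUTURE WORK

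Theorems 1 and 3(a) hold for any positive non-decreasing $\hat v_t$, so they also cover ADAGRAD-type preconditioners. We have not settled the endpoint $\kappa=\kappa_{\rm P}$ for $\beta_1>1/3$, or the least dimension in Theorem 3(b). Our results concern worst-case convex regret. Whether larger multipliers help in training deep nets is an experimental question that we leave open.

## REFERENCES

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020.

Anonymous (OAO). Optimistic acceleration for optimization. Manuscript under double-blind review.

C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *COLT*, 2012.

G. Farina, C. Kroer, and T. Sandholm. Faster game solving via predictive Blackwell approachability. *AAAI*, 2021.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv preprint, 2023.

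J. Grand-Clément, J. Kwon, and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.

P. Joulani, A. György, and C. Szepesvári. A modular analysis of adaptive (non-)convex optimization. *ALT*, 2017.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

M. Mohri and S. Yang. Accelerating optimization via adaptive prediction. arXiv:1509.05760; *AISTATS*, 2016.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.

*Optimistic multiplicative weights in zero-sum games: Linear convergence and sharp optimism thresholds.* arXiv:2612.48891.

A. Osękowski. Two inequalities for the first moments of a martingale, its square function and its maximal function. *Bull. Polish Acad. Sci. Math.*, 53:441–449, 2005.

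A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NIPS*, 2013.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

J.-K. Wang, X. Li, B. Karimi, and P. Li. An optimistic acceleration of AMSGrad for nonconvex optimization. arXiv:1903.01435; *ACML*, 2021.

## A PROOFS OF LEMMAS 1 AND 2

For any $\mathcal K$, optimality of $x_t$ gives

$$2\langle\theta_t,x_t-u\rangle\le\|x_{t-1}-u\|_{A_t}^2-\|x_t-u\|_{A_t}^2-\|x_t-x_{t-1}\|_{A_t}^2 .$$

We sum over $t$ and use $\|x_{t-1}-u\|^2_{A_t-A_{t-1}}\le D_\infty^2\operatorname{tr}(A_t-A_{t-1})$ to get

$$\sum_{t=1}^T\langle\theta_t,x_t-u\rangle\le\tfrac12D_\infty^2\operatorname{tr}A_T-\tfrac12\|x_T-u\|_{A_T}^2-\tfrac12\sum_{t=1}^T\|x_t-x_{t-1}\|_{A_t}^2. \tag{10}$$

Write $\Gamma=\langle\!\langle g,g\rangle\!\rangle$, $\Theta=\langle\!\langle\theta,\theta\rangle\!\rangle$, $I=\langle\!\langle g,\theta\rangle\!\rangle$ and $\Theta^-=\sum_{t=1}^T\|\theta_{t-1}\|^2_{B_t^{-1}}$. Since $B_t$ is non-decreasing and $\theta_0=0$, we have $\Theta^-\le\Theta-\|\theta_T\|^2_{B_T^{-1}}$. Squaring $b\theta_{t-1}=N\theta_t-g_t$ and using $N^2-b^2=2N-1$ therefore gives

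$$2NI-\Gamma=N^2\Theta-b^2\Theta^-\ge(2N-1)\Theta+b^2\|\theta_T\|^2_{B_T^{-1}}. \tag{11}$$

*Proof of Lemma 1.* Here $x_{t-1}-x_t=A_t^{-1}\theta_t$. By (1) and summation by parts,

$$\sum_{t=1}^T\langle g_t,x_{t-1}-u\rangle=\sum_{t=1}^T\langle\theta_t,x_t-u\rangle+N\sum_{t=1}^T\|\theta_t\|^2_{A_t^{-1}}+b\langle\theta_T,x_T-u\rangle .$$

Apply (10), then the inequality $b\langle\theta_T,x_T-u\rangle-\frac12\|x_T-u\|_{A_T}^2\le\frac{b^2}2\|\theta_T\|^2_{A_T^{-1}}$, and then $A_t^{-1}\preceq B_t^{-1}$. The right side is at most

$$\tfrac12D_\infty^2\operatorname{tr}A_T+(N-\tfrac12)\Theta+\tfrac{b^2}2\|\theta_T\|^2_{B_T^{-1}} .$$

By (11), the last two terms sum to at most $NI-\Gamma/2$. ∎

*Proof of Lemma 2.* The triangle inequality in (1), together with $\Theta^-\le\Theta$, gives

$$\sqrt\Theta=(N-b)\sqrt\Theta\le\sqrt\Gamma\le(N+b)\sqrt\Theta=(2N-1)\sqrt\Theta .$$

Hence $I\le\sqrt{\Gamma\Theta}\le\Gamma$. By (11), $2NI\ge\Gamma+\frac{\Gamma}{2N-1}=\frac{2N\Gamma}{2N-1}$. ∎

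## B PROOF OF THEOREM 2

Sufficiency is Theorem 1. For necessity, take $d=1$, $x_0=u=0$ and $\eta_t=\eta$. For $\omega\in(0,\pi)$ and $\gamma\ge0$, set

$$g_t=\epsilon\cos(\omega t),\qquad m_t=(1-\gamma)g_t .$$

Then $\hat v_t=\epsilon^2$ for all $t$, so $A_t=B_t=\epsilon/\eta$ for $t\geq1$. The sums $G_t=\sum_{s\le t}g_s$ are bounded. By (1), $\sum_{s<t}\theta_s=G_t-N\theta_t$. Thus all iterates are bounded, and

$$w_t=-\frac\eta\epsilon\big(G_t+(\kappa-N)\theta_t-\lambda\gamma g_t\big).$$

Let $H(\omega)=(1-\beta_1)/(1-\beta_1e^{-\mathrm i\omega})$. Up to a geometrically decaying term, $\theta_t=\epsilon\operatorname{Re}(H(\omega)e^{\mathrm i\omega t})$. Consequently

$$\sum_{t\le T}g_t^2=\frac{\epsilon^2T}2+O(1),\qquad \sum_{t\le T}g_t\theta_t=\operatorname{Re}H(\omega)\,\frac{\epsilon^2T}2+O(1).$$

Also $\sum_{t\le T}g_tG_t=\frac12G_T^2+\frac12\sum_{t\le T}g_t^2$. With $\mu_\omega=\frac12+(\kappa-N)\operatorname{Re}H(\omega)$, we obtain

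$$\mathrm{Regret}_T(0)=(\lambda\gamma-\mu_\omega)\frac{\eta\epsilon T}2+O(1),\qquad \mathcal E_T=\gamma^2\frac{\eta\epsilon T}2+O(1).$$

Since $H(0)=1$ and $H(\pi)=1/(2N-1)$, we have $\mu_\omega\to\mu$ at one endpoint of $(0,\pi)$.

If $\kappa<\kappa_{\rm U}$, choose $\omega$ with $\mu_\omega<0$ and take $\gamma=0$. The guesses are then exact and the regret is linear.

If $\kappa\ge\kappa_{\rm U}$, then $\lambda>0$. The first term of (2) is bounded on these instances, so (2) forces $\lambda\gamma-\mu\le c_1\gamma^2$ for all $\gamma\ge0$. When $\mu=0$, this fails for small $\gamma>0$. When $\mu>0$, the choice $\gamma=2\mu/\lambda$ gives $c_1\ge\lambda^2/(4\mu)$. ∎

## C PROOF OF THEOREM 3

Throughout, $p_t=w_t-x_{t-1}$ and $q_t=x_t-x_{t-1}$. The two updates are characterized by

$$\langle\kappa h_t+B_tp_t,\,z-w_t\rangle\ge0,\qquad\langle\theta_t+A_tq_t,\,z-x_t\rangle\ge0\qquad\text{for all }z\in\mathcal K. \tag{12}$$

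### C.1 Part (a)

For this part only, define $w_{T+1}=u$. Put $\Delta_t=p_{t+1}-p_t$ and

$$s_t=(x_t-w_t)+b(w_{t+1}-w_t)=Nq_t-p_t+b\Delta_t .$$

Summing (1) by parts gives

$$\sum_{t=1}^T\langle g_t,w_t-u\rangle=\sum_{t=1}^T\langle\theta_t,x_t-u\rangle-\sum_{t=1}^T\langle h_t+e_t/N,\ s_t\rangle .$$

The first condition in (12), at $z=x_t$ and $z=w_{t+1}$, yields $-\langle h_t,s_t\rangle\le\langle p_t,s_t\rangle_{B_t}/\kappa$. Since $B_t$ is non-decreasing and $p_{T+1}=u-x_T$,

$$2\sum_{t=1}^T\langle p_t,\Delta_t\rangle_{B_t}=\sum_{t=1}^T\big(\|p_{t+1}\|_{B_t}^2-\|p_t\|_{B_t}^2-\|\Delta_t\|_{B_t}^2\big)\le\|x_T-u\|_{A_T}^2-\sum_{t=1}^T\|\Delta_t\|_{B_t}^2 .$$

We have $\kappa>\kappa_{\rm P}\ge\kappa_{\rm U}>b$. So the term $\frac b{2\kappa}\|x_T-u\|^2_{A_T}$ is absorbed by the negative term in (10), and

$$\mathrm{Regret}_T(u)\le\tfrac12D_\infty^2\operatorname{tr}A_T+\sum_{t=1}^T\Big[-\tfrac12\|q_t\|_{A_t}^2+\frac{N\langle p_t,q_t\rangle_{B_t}-\|p_t\|_{B_t}^2}\kappa-\frac b{2\kappa}\|\Delta_t\|_{B_t}^2-\frac{\langle e_t,s_t\rangle}N\Big].$$

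Next, divide the first condition in (12) at $z=x_t$ by $\kappa$, and add the second at $z=w_t$. This gives

$$\langle A_tq_t-B_tp_t/\kappa+e_t/N,\ p_t-q_t\rangle\ge0 .$$

Add $\nu\ge0$ times this quantity to the $t$-th bracket, and split $A_t=B_t+(A_t-B_t)$. The terms involving $A_t-B_t$ are

$$-\tfrac12\|q_t\|^2_{A_t-B_t}+\nu\langle q_t,w_t-x_t\rangle_{A_t-B_t}\le\tfrac{\nu^2}2\|w_t-x_t\|^2_{A_t-B_t}\le\tfrac{\nu^2}2D_\infty^2\operatorname{tr}(A_t-A_{t-1}).$$

The remaining terms separate over coordinates. With indices suppressed, each coordinate contributes

$$-B\Big(Q_\nu(p,q)+\frac b{2\kappa}\Delta^2\Big)+\frac eN\big(\nu(p-q)-Nq+p-b\Delta\big), \tag{13}$$

where

$$\kappa Q_\nu(p,q)=(1+\nu)p^2-\big(N+\nu(\kappa+1)\big)pq+\kappa(\tfrac12+\nu)q^2 .$$

Suppose $Q_\nu$ is positive definite. Maximizing (13) over $p,q,\Delta$ then gives $c_1e^2/B$, with a finite $c_1$ depending only on $N,\kappa,\nu$. (If $b=0$, then $\Delta$ does not appear.) This proves (2) with $c_0=(1+\nu^2)/2$.

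It remains to choose $\nu$. With $J=(3-N)\kappa-N$, the form $Q_\nu$ is positive definite exactly when

$$f(\nu):=(2\kappa-N^2)+2J\nu-(\kappa-1)^2\nu^2>0 .$$

*Case $\kappa>N^2/2$.* Take $\nu=0$ and put $p'=p-Nq/2$. Then $Q_0=p'^2/\kappa+\frac{2\kappa-N^2}{4\kappa}q^2$, and the linear part of (13) is $\frac eN(p'-Nq/2-b\Delta)$. Maximizing separately over $p'$, $q$ and $\Delta$ gives

$$c_1=\frac1{N^2}\Big(\frac\kappa4+\frac{N^2\kappa}{4(2\kappa-N^2)}+\frac{b\kappa}2\Big),$$

which is the stated value. This case covers all $N\ge2$.

*Case $N<2$.* The assumption $\kappa>\kappa_{\rm P}$ gives $J>0$. Indeed, $J>(N-1)(\frac32-N)\ge0$ when $N\le\frac32$, and $J>(2N-3)(2-N)\ge0$ when $\frac32\le N<2$. If $\kappa=1$, then $f(\nu)>0$ for large $\nu$. Otherwise $\nu=J/(\kappa-1)^2$ gives

$$f(\nu)=\frac{\kappa\,(\kappa+2-2N)\,(2\kappa+1-2N)}{(\kappa-1)^2}>0,$$

because $\kappa_{\rm P}=\max\{2N-2,N-\frac12\}$ in this range. ∎

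### C.2 Part (b)

If $\kappa<\kappa_{\rm U}$, use the instance of Appendix B on an interval containing all its iterates.

So let $\kappa_{\rm U}\le\kappa<\kappa_{\rm P}$. Then $N>3/2$ and $\kappa>\max\{1,N/2\}$, so $\sup_{1<\sigma<\kappa}2\sigma(N-\sigma)=\kappa_{\rm P}$. We can therefore fix $\sigma,\tau$ with

$$1<\sigma<\kappa,\qquad \kappa/2<\tau<\sigma(N-\sigma).$$

We first construct a trajectory for $A_t=B_t=\mathrm{Id}$ and rescale it at the end.

**The polytope.** Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$. For an integer $M\ge3$, $\omega=2\pi/M$ and $\delta\ge0$, define the $M$-periodic points

$$x_t=\Big(\frac{e^{\mathrm i\omega t}}\omega,\ \ \delta e^{\mathrm i\omega(t+1/2)},\ \ \delta\Big),$$

$$w_t=\Big(\frac{e^{\mathrm i\omega(t-1)}}\omega+(\mathrm i\sigma+\tau\omega)e^{\mathrm i\omega t},\ \ \delta e^{\mathrm i\omega t},\ \ \delta\cos\frac\omega2\Big).$$

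Let $\mathcal K$ be the convex hull of these points and $0$. Put $r_t=q_t-p_t/\kappa$.

At $\delta=0$, only the first components are nonzero, and

$$q_t=(\mathrm i+\omega/2+O(\omega^2))e^{\mathrm i\omega t},\qquad p_t=(\mathrm i\sigma+\tau\omega)e^{\mathrm i\omega t}.$$

In particular $\langle p_t,x_t\rangle=\tau$, and $\langle q_t,x_t\rangle\to\frac12$ as $M\to\infty$. Using $w_t-x_t=p_t-q_t$ and $w_{t+1}-x_t=p_{t+1}$, we get the limits

$$\begin{aligned}
\langle r_t,-x_t\rangle&\to\tau/\kappa-\tfrac12, &\qquad \langle r_t,w_t-x_t\rangle&\to(1-\sigma/\kappa)(\sigma-1),\\
\langle r_t,w_{t+1}-x_t\rangle&\to(1-\sigma/\kappa)\sigma, &\qquad \langle p_t,bw_{t+1}-Nw_t\rangle&\to\sigma(N-\sigma)-\tau .
\end{aligned} \tag{14}$$

All four limits are positive. The four inner products are continuous in $\delta$, and they are independent of $t$ by rotational symmetry. Fix $M$ large, and then $\delta>0$ small, so that all four are positive.

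**The gradients.** Let $n_t=(0,e^{\mathrm i\omega(t+1/2)},-1)$. Then

$$\langle n_t,x_s\rangle=\delta\big(\cos(\omega(s-t))-1\big),\qquad\langle n_t,w_s\rangle=\delta\big(\cos(\omega(s-t-\tfrac12))-\cos\tfrac\omega2\big).$$

So $\langle n_t,\cdot\rangle$ vanishes at $0,x_t,w_t,w_{t+1}$ and is strictly negative at every other generating point of $\mathcal K$. For $L>0$, set $\theta_0=0$ and, for $t\ge1$,

$$\theta_t=-p_t/\kappa-Ln_t,\qquad m_t=g_t=N\theta_t-b\theta_{t-1}.$$

These gradients are bounded, their momentum sequence is $\theta_t$, and $h_t=\theta_t$.

It suffices to check (12) at the generating points $z$. The first condition reads $-\kappa L\langle n_t,z\rangle\ge0$, which holds. The second reads

$$\langle r_t,z-x_t\rangle-L\langle n_t,z\rangle\ge0 .$$

It is trivial at $z=x_t$ and follows from (14) at $z=0,w_t,w_{t+1}$. At the finitely many other points it holds for all $t$ once $L$ is large. Hence Algorithm 1, started at $x_0$, follows the prescribed trajectory.

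**The regret.** Summation by parts gives

$$\mathrm{Regret}_T(0)=\sum_{t=1}^T\langle\theta_t,Nw_t-bw_{t+1}\rangle+b\langle\theta_T,w_{T+1}\rangle=\frac T\kappa\langle p_1,bw_2-Nw_1\rangle+O(1).$$

By the choice of $M$ and $\delta$, this is $\Omega(T)$.

Finally, multiply the gradients and guesses by $\rho>0$, small enough that all their entries are at most $\epsilon$ in absolute value. Multiply all points by $\rho\eta/\epsilon$. Then $\hat v_t=\epsilon^2\mathbf 1$ and $A_t=B_t=(\epsilon/\eta)\mathrm{Id}$. Conditions (12) are preserved, and the regret remains linear. ∎

### C.3 Part (c)

Part (a) with $\kappa=N^2$ gives $c_1=N/2$.

Conversely, by (b) an error-only bound requires $\kappa\ge N^2/2\ge N$. Then $\mu=\frac{2\kappa-1}{4N-2}\le\lambda$. Each instance of Appendix B fits in a bounded interval, so $c_1\ge\lambda^2/(4\mu)\ge\lambda/4\ge N/8$. ∎

## D PROOFS OF LEMMA 3 AND THEOREM 4

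*Proof of Lemma 3.* It suffices to treat one coordinate. Write $S=S_{t-1}[i]$, $e=e_t[i]$, $\alpha=\sqrt\lambda R_i$, $k=\sqrt{\lambda(\lambda+1)}$ and $\phi(w)=k\sqrt{\alpha^2+w^2}$. Since $|w|\le R_i$, we have $\lambda\le k\alpha/\sqrt{\alpha^2+w^2}$. Therefore

$$S\big(\phi(w)+\phi'(w)(z-w)\big)+\lambda e(w-z)\le k\,\frac{S(\alpha^2+wz)+|e|\,\alpha|w-z|}{\sqrt{\alpha^2+w^2}}\le\sqrt{S^2+e^2}\,\phi(z).$$

The last step uses Cauchy–Schwarz and the identity $(\alpha^2+wz)^2+\alpha^2(w-z)^2=(\alpha^2+w^2)(\alpha^2+z^2)$. ∎

*Proof of Theorem 4(a).* The functions $F_t(y)=\min_{z\in\mathcal K}\{\langle y,z\rangle+\psi_t(z)\}$ are concave. Define

$$X_t=\sum_{s\le t}\theta_s,\qquad P_t=X_t+\kappa\beta_1\theta_t,\qquad Y_t=X_{t-1}+\kappa\theta_t .$$

Then $Y_t=y_t+\lambda e_t=P_{t-1}+\lambda g_t$.

Optimality of $w_t$ gives $\langle\nabla\psi_{t-1}(w_t),z-w_t\rangle\ge\langle y_t,w_t-z\rangle$ for all $z\in\mathcal K$. With Lemma 3, this yields $\psi_t(z)+\langle Y_t,z\rangle\ge\psi_{t-1}(w_t)+\langle Y_t,w_t\rangle$. Hence

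$$F_t(Y_t)\ge F_{t-1}(P_{t-1})+\lambda\langle g_t,w_t\rangle. \tag{15}$$

Because $\kappa\ge N$, both $P_t$ and $X_t$ are convex combinations of $Y_t$ and $X_{t-1}$. Their weights on $Y_t$ are $\beta_1+1/\kappa$ and $1/\kappa$, respectively. Since $\beta_1+1/\kappa+(\lambda-1)/\kappa=1$, concavity gives

$$F_t(P_t)+(\lambda-1)F_t(X_t)\ge F_t(Y_t)+(\lambda-1)F_t(X_{t-1}). \tag{16}$$

The function $\psi_t-\psi_{t-1}$ is minimized over $\mathbb R^d$ at $0$, so

$$F_t(X_{t-1})\ge F_{t-1}(X_{t-1})+\psi_t(0)-\psi_{t-1}(0). \tag{17}$$

Let $\Phi_t$ be the left side of (16), and note that $\Phi_0=0$. Combining (15)–(17) and summing over $t$,

$$\Phi_T\ge\lambda\sum_{t=1}^T\langle g_t,w_t\rangle+(\lambda-1)\psi_T(0).$$

On the other hand, (1) gives $P_T+(\lambda-1)X_T=\lambda(X_T+b\theta_T)=\lambda\sum_{t\le T}g_t$. Evaluating both minima in $\Phi_T$ at $u$ therefore gives

$$\Phi_T\le\lambda\sum_{t=1}^T\langle g_t,u\rangle+\lambda\psi_T(u).$$

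Since $|u[i]|\le R_i$, we conclude that

$$\mathrm{Regret}_T(u)\le\psi_T(u)-\frac{\lambda-1}\lambda\psi_T(0)\le\big[(\lambda+1)\sqrt\lambda-(\lambda-1)\sqrt{\lambda+1}\big]\sum_{i=1}^dR_iS_T[i].$$

This is (9). Replacing $\sqrt{\lambda+1}$ by $\sqrt\lambda$ shows $c(\lambda)\le\sqrt\lambda$. ∎

*Proof of Theorem 4(b).* Suppose (9) holds with constant $c$, and take $T=1$ and $m_1=-\mathbf 1$. If $g_1=m_1$, the bound is zero, which forces $w_1=(R_1,\dots,R_d)$. The learner chooses $w_1$ before seeing $g_1$. Taking $g_1=L\mathbf 1$ instead therefore gives $L\sum_iD_i\le c(L+1)\sum_iD_i$. Letting $L\to\infty$ shows $c\ge1$. ∎

*Proof of Theorem 4(c).* With exact guesses, $\psi_t=0$ and $w_t=-\operatorname{sign}Y_t$ whenever $Y_t\ne0$. By (1), any bounded sequence $X_t$ with $X_0=0$ arises from bounded gradients, and

$$Y_t=X_{t-1}+\kappa(X_t-X_{t-1}),\qquad G_t:=\sum_{s\le t}g_s=X_{t-1}+N(X_t-X_{t-1}).$$

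We compare with $u=0$.

If $\kappa<1/2$, take $X_t=(-1)^t$ for $t\ge1$. For $t\ge3$ we get $w_t=X_t$ and $g_t=2(2N-1)X_t$. Each such round adds $2(2N-1)$ to the regret.

If $1/2\le\kappa<N$, choose $r\in(1/N,1/\kappa)$, so that $r<2$. Let $X_1,X_2,\dots$ repeat the pattern $(1,\,1-r,\,-1,\,r-1)$. From the second period on, the first two values of $Y_t$ in a period are

$$r-1+\kappa(2-r)\ge r/2>0\qquad\text{and}\qquad1-\kappa r>0,$$

and the other two are their negatives. So the plays are $(-1,-1,1,1)$. At the second and fourth positions, $G_t$ equals $1-Nr$ and $Nr-1$, respectively. Each such period therefore adds $4(Nr-1)>0$ to the regret. ∎
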